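# The Factor K in Fully Gap-Dependent Regret for Multinomial Logit Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

For the multinomial logit (MNL) bandit with assortments of size at most $K$, Yang (2021) proved the regret bound $O(KH\log T)$ and asked whether the factor $K$ can be removed. Here $H=\sum_{i\notin S^*}\Delta_i^{-1}$ involves only the items outside the optimal assortment. We show that the answer depends on the feasibility constraint. (i) There is a downward-closed family of assortments of size at most $K$ on which, at every horizon $T\ge K^4$, every algorithm has regret $\Omega(KH)$ on some instance. One knapsack constraint, or a totally unimodular system, already forces $\Omega(H\sqrt K/\log^2K)$. (ii) Up to a gap-independent additive term, the best coefficient of $H$ is $\Theta(p+\log T)$ in the worst case over $p$-extendible families. It is $\Theta(\log T)$ for every matroid of rank at least two, including the cardinality constraint.

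## 1 Introduction

In the MNL-bandit problem, a seller repeatedly displays a feasible subset of $N$ items and sees which one, if any, is bought. Purchases follow an MNL model with unknown parameters, and the seller competes with the revenue-maximizing assortment $S^*$. The simplest constraint limits the display to $K$ items. Shelf space gives a knapsack constraint, and the formulation of Agrawal et al. (2019) allows any downward-closed totally unimodular (TU) system.

For the cardinality constraint, Yang (2021) assigned a gap $\Delta_i$ to each item and obtained regret $O(KH\log T)$, where $H=\sum_{i\notin S^*}\Delta_i^{-1}$. The items of $S^*$ do not appear in this bound, however small their gaps are. The accompanying lower bound is of order $H\log T/K$, and the paper asks whether the factor $K$ in the upper bound is needed. We determine how small the coefficient of $H$ can be, both for the cardinality constraint and beyond it.

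The obstacle to a lower bound is that the usual method, which fixes an instance and lets $T\to\infty$, cannot produce any power of $K$. Indeed, our upper bound shows that the coefficient of $\log T$ is $O(H)$ under every downward-closed constraint. The factor $K$ comes from a finite-time conflict between instances with few suboptimal items and instances with many.

**Results.** Let $\rho$ be the smallest coefficient for which some algorithm guarantees regret $\rho H$, plus a small gap-independent term, on all instances (Problem 1). Theorems 1–4 give the following bounds, up to absolute constants. The last three rows are worst cases over the stated class.

| Feasible family | Lower bound on $\rho$ | Upper bound on $\rho$ |
|---|---|---|
| Cardinality, or any matroid ($K\ge2$) | $\log T$ | $\log T$ |
| One knapsack constraint, or TU | $\sqrt K/\log^2K+\log T$ | $K+\log T$ |
| $p$-extendible | $p+\log T$ | $p+\log T$ |
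| Downward closed | $K+\log T$ | $K+\log T$ |

In its own setting, Yang's coefficient can thus be improved by a factor of $K$ and no more. The bound $O(KH\log T)$ also extends to every downward-closed family, and in that generality it is tight up to $\log K$ at horizons polynomial in $K$.

Our algorithm also has regret $O(H\log T+\sum_{i\in S^*}\Delta_i^{-1})$, plus the gap-independent term, on every family. So the factor $K$ is the price of leaving the optimal items out of the bound.

**Technical Contributions.** The first is a gate construction (Section 3.1). It converts a composite testing problem into a choice between two kinds of exploration. Each kind is too expensive, relative to $H$, under one of the two hypotheses.

The second is a way to keep the testing problem hard while the item gaps stay large (Section 3.2). Many independent near-ties make testing hard, but they also inflate $H$. We avoid this by letting the constraint encode an error-correcting code.

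The third is an estimation procedure whose cost adds $p$ and $\log T$ instead of multiplying them (Section 4). It compares all candidates with one reference assortment and controls their differences in a single weighted Euclidean norm.

### 1.1 Related Work

Rusmevichientong et al. (2010), Sauré and Zeevi (2013) and Agrawal et al. (2019) bound regret in terms of the global gap between the two best assortments. Agrawal et al. also prove a $\widetilde O(\sqrt{NT})$ bound, which Chen and Wang (2018) match. Karpov and Zhang (2022) use item gaps for pure exploration, and Lee and Oh (2026) use a global gap for identification with features. The closest work is Yang (2021). We borrow its gap definition, its revenue comparison identity, its rough estimation stage, and its idea of offering full assortments to keep $S^*$ out of the bound.

In combinatorial semi-bandits, lower bounds that grow with the action size are obtained from correlated outcomes (Kveton et al., 2015; Merlis and Mannor, 2020). Those bounds are asymptotic in their gap-dependent form, and the mechanism here is different. Chen et al. (2017) show that the logarithm of the number of feasible sets can be unavoidable in combinatorial pure exploration. Lattimore (2015) studies the price of favoring particular arms.

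Our testing arguments use paired perturbations (Paninski, 2008), soft covering by random codes (Wyner, 1975), and moment matching for the absolute value (Lepski et al., 1999; Cai and Low, 2011). The algorithm uses the design argument of Kiefer and Wolfowitz (1960). Combining designs with robust importance-weighted estimators follows Camilleri et al. (2021).

## 2 Preliminaries

**Notations.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. We write $x_+=\max\{x,0\}$, and $u(S)=\sum_{i\in S}u_i$ for a vector $u$. Logarithms are natural.

**Settings and Problems.** A *family* is a collection $\mathcal F$ of subsets of $[N]$, $N\ge2$, that contains all singletons and is closed under taking subsets. Its *rank* is $K=\max_{S\in\mathcal F}|S|$. Item $i$ has a known reward $r_i\in[0,1]$ and an unknown parameter $v_i\in(0,1]$. The no-purchase option has $v_0=1$ and $r_0=0$. Put $V(S)=1+v(S)$.

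When $S\in\mathcal F$ is offered, outcome $i\in S\cup\{0\}$ has probability $v_i/V(S)$. The revenue is $R(S)=\sum_{i\in S}v_ir_i/V(S)$. An *instance* is a pair $(r,v)$ for which $R$ has a unique maximizer $S^*$ in $\mathcal F$, and we write $\theta^*=R(S^*)$. An algorithm knows $\mathcal F$, $r$ and the horizon $T\ge N$, and may randomize. Its regret is $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}(\theta^*-R(S_t))$.

**Definition 1 (Gaps).** The gap $\Delta_i$ is the minimum of $\theta^*-R(S)$ over all $S\in\mathcal F$ that disagree with $S^*$ about item $i$. Let
$$H=\sum_{i\notin S^*}\Delta_i^{-1},\qquad H_{\rm in}=\sum_{i\in S^*}\Delta_i^{-1}.$$

**Definition 2 (Mestre, 2006).** A family is *$p$-extendible*, for an integer $p\ge1$, if the following holds. Whenever $A\subseteq B\in\mathcal F$, $e\notin B$ and $A\cup\{e\}\in\mathcal F$, there is $Y\subseteq B\setminus A$ with $|Y|\le p$ and $(B\setminus Y)\cup\{e\}\in\mathcal F$.

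Matroids are $1$-extendible, and intersections of $p$ matroids are $p$-extendible. Every family of rank $K$ is $K$-extendible.

**Problem 1.** Determine $\rho(\mathcal F,T)$, the infimum of all $\rho\ge0$ for which some algorithm has $\mathrm{Reg}_T\le\rho H+T^{1/3}$ on every instance.

The term $T^{1/3}$ prevents a lower bound from resting on start-up costs. Our algorithm needs only an additive term logarithmic in $T$.

Throughout we use $g(S)=V(S)(\theta^*-R(S))$. Expanding this and using $g(S^*)=0$ gives
$$g(S)=\theta^*-\sum_{i\in S}v_i(r_i-\theta^*)=\sum_{i\in S^*\setminus S}v_i(r_i-\theta^*)+\sum_{i\in S\setminus S^*}v_i(\theta^*-r_i).\tag{1}$$
In particular $r_i>\theta^*$ for $i\in S^*$, because $g(S^*\setminus\{i\})>0$.

## 3 Lower Bounds

### 3.1 From Testing to Regret

We first remove adaptivity. Let $W=V([N])$. A *draw* is a random element of $\{0\}\cup[N]$ that equals $i$ with probability $v_i/W$.

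**Lemma 1 (Simulation).** Fix $\mathcal F,r,T$ and an algorithm. There is a randomized rule, not depending on $v$, that maps $T$ independent draws to a set $A\in\mathcal F$ such that, on every instance,
$$\mathrm{Reg}_T\ge (T/W)\,\mathbb E[g(A)].$$

**The Gate Construction.** Fix integers $1\le m\le h$ with $h\ge3$, and a number $\beta\in[0,1/4]$. The unknown is a vector $a\in[-1/2,1/2]^m$. There are three kinds of items.

| Items | Reward | Parameter |
|---|---|---|
| One *gate* $z$ | $1$ | $3/4-\beta$ |
| $m$ pairs of *probes* $(i,+),(i,-)$ | $1$ | $(1\pm a_i)/(4m)$ |
| $h$ *bulk* items | $1/2+1/(4h)$ | $1$ |

Let $\mathcal B$ be a nonempty downward-closed collection of probe sets of size at most $m$. Every set that omits $z$ is feasible. The feasible sets that contain $z$ are $\{z\}\cup B$ for $B\in\mathcal B$. Thus $K=h+2m$, $N=K+1$ and $h\le W\le2h$.

Put $t(B)=v_z+v(B)-1$ and $t^*=\max_{B\in\mathcal B}t(B)$. The optimal assortment uses the gate when $t^*>0$. For $0<\epsilon\le1/h$, we call $a$

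- *closed* if $t^*\le-\epsilon$;
- *open* if $t^*\ge\epsilon$ and every $B\in\mathcal B$ other than one maximizer has $t(B)\le t^*-m\epsilon/h$.

**Lemma 2 (Gate).** Suppose that $a$ is closed with probability at least $7/8$ under a prior $\mu_0$, and open with probability at least $7/8$ under a prior $\mu_1$. Suppose also that the two resulting laws of $T$ draws have total variation distance at most $1/4$. Then for every algorithm, at least one of the following exists:

(a) an instance with $[N]\setminus S^*=\{z\}$, $H\le4/\epsilon$ and $\mathrm{Reg}_T\ge T\epsilon/(16h)$;

(b) an instance with $H\le17h/\epsilon$ and $\mathrm{Reg}_T\ge T\epsilon/40$.

To see the conflict, suppose that deciding on the gate takes $m/\epsilon^2$ probe purchases. If the seller collects them with the gate on display, a closed instance charges $m/\epsilon$ while $H\approx1/\epsilon$. If the seller keeps the bulk on display, each probe purchase takes about $h$ steps. An open instance then charges $hm/\epsilon$ while $H\approx h/\epsilon$. The ratio is $m$ in both cases.

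### 3.2 Hiding the Sign of the Gate

Both of our constructions reduce to the following experiment. Let $\sigma\in\{\pm1\}^n$ and $\alpha\in(0,1)$. Each of $T$ independent observations falls in cell $c$ with probability $\eta$, for each $c\in[n]$. It then carries a sign, which is $+$ with probability $(1+\alpha\sigma_c)/2$. With the remaining probability it takes some other value, whose law does not depend on $\sigma$.

**Lemma 3 (Hidden signs).** For a prior $\mu$ on $\sigma$, put $\hat\mu(Q)=\mathbb E_\mu\prod_{c\in Q}\sigma_c$. If
$$\sum_{\emptyset\ne Q\subseteq[n]}\hat\mu(Q)^2\,(2T\eta\alpha^2)^{|Q|}\le\frac14,$$
then the laws of the observations under $\mu$ and under the uniform prior have total variation distance at most $1/4$.

For a general family, we let the gate be combined only with codewords of a random code, and we plant one codeword. The planted word beats every other one by order $\epsilon$, so we can take $m\asymp K$.

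Under our knapsack and TU constraints the pairs can be chosen independently, and the probe gaps shrink to about $\epsilon/m$. The bulk still dominates $H$ if $m^2\le h$, so we take $m\asymp\sqrt K$. A parity prior then hides the value of $\sum_i|a_i|$.

### 3.3 Putting Everything Together

Let $K_0$ be a sufficiently large absolute constant.

**Theorem 1.** For every $K\ge K_0$ there is a family of rank $K$ on $K+1$ items with the following property. For every $T\ge K^4$ and every algorithm, at least one of the following exists:

(a) an instance with exactly one suboptimal item, $H\lesssim\sqrt T/K$ and $\mathrm{Reg}_T\gtrsim\sqrt T$;

(b) an instance with $H\lesssim\sqrt T$ and $\mathrm{Reg}_T\gtrsim K\sqrt T$.

In either case $\mathrm{Reg}_T\gtrsim KH+\sqrt T$.

**Theorem 2.** For every $K\ge K_0$ there are two families of rank $K$ on $K+1$ items, one defined by a single knapsack constraint and one by a TU system, with the following property. For every $T\ge K^4$ and every algorithm, some instance has
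$$\mathrm{Reg}_T\gtrsim\frac{\sqrt K}{\log^2K}\,H+\sqrt{T/K}.$$

A simpler conflict, between two instances only, arises in every family of rank at least two.

**Theorem 3.** For every family of rank $K\ge2$, every $T\ge N^8$ and every algorithm, some instance has $\mathrm{Reg}_T\gtrsim H\log T+T^{3/8}$.

The proofs for this section are in Appendix B.

## 4 Regret Minimization

The matching algorithm eliminates candidate assortments in phases. Let $U$ be the union of the candidates, and let $d$ be the least number of items whose removal makes $U$ feasible. The algorithm can compute $d$, and $d\le|U\setminus S^*|$.

If $d=0$, it offers $U$ itself, and only suboptimal items cause regret. If $d\ge1$, it knows that at least $d$ suboptimal items have small gaps, and it charges exploration to them. Extendibility limits how much exploration is needed.

**Lemma 4 (Exchange).** If $\mathcal F$ is $p$-extendible and $I\in\mathcal F$, then at most $p|S^*\setminus I|$ items of $I\setminus S^*$ have $r_i>\theta^*$.

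An *epoch* of $S$ offers $S$ until a no-purchase occurs (Agrawal et al., 2019). Put $L=\log(2T^3)$, and let $C$ be a large absolute constant. All means are estimated as in Lemma A.1.

**Algorithm 1.**

*Rough stage.* Partition $[N]$ into a feasible set of size $K$ and singletons. Run $\lceil CKL\rceil$ epochs of each part. Let $\tilde v_i$ be the positive part of the estimated mean number of purchases of $i$ per epoch, and put $\tilde V(S)=1+\tilde v(S)$.

*Phases.* Start with $\mathcal C=\mathcal F$ and $\theta=1$. For $\epsilon=1,\frac12,\frac14,\dots$ do the following.

1. Let $U=\bigcup_{S\in\mathcal C}S$, let $I$ be a largest feasible subset of $U$, and put $d=|U\setminus I|$. Define
$$G=\{i\in I:r_i>\theta\},\qquad D=\{i\in U\setminus I:r_i>\theta\}.$$
2. Delete from $\mathcal C$ every $S$ with $|G\setminus S|>pd$. Remove from $G$ and $D$ the items that now lie in no candidate. Put $s=\max\{1,\max_{S\in\mathcal C}|G\setminus S|\}$.
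3. Write $w_i=(r_i-\theta)_+$ and $u_i=v_iw_i$. Obtain estimates $\hat u(S)$ for $S\in\mathcal C$ from Lemma 5, and set
$$\hat R(S)=\theta+\frac{\hat u(S)-\theta-\sum_{i\in S}\tilde v_i(\theta-r_i)_+}{\tilde V(S)}.$$
4. Let $\hat\theta=\max_{S\in\mathcal C}\hat R(S)$. Keep $S$ only if $\hat R(S)\ge\hat\theta-\epsilon/4$ and $r_i\ge\hat\theta-\epsilon/4$ for all $i\in S$. Replace $\theta$ by $\hat\theta+\epsilon/8$.

If $\mathcal C$ becomes empty, the algorithm continues arbitrarily.

With high probability the rough stage ensures
$$|\tilde v_i-v_i|\le(v_i+1/K)/25\quad\text{for all }i,\tag{2}$$
and each phase starts with
$$S^*\in\mathcal C,\qquad\theta\ge\theta^*,\qquad R(S)\ge\theta-\epsilon\ \ (S\in\mathcal C),\qquad r_i\ge\theta-\epsilon\ \ (i\in U).\tag{3}$$

**Lemma 5 (Estimation).** Assume (2) and (3). Step 3 can be carried out so that, with probability at least $1-(N+2)T^{-3}$,
$$|\hat u(S)-u(S)|\le\epsilon V(S)/25\quad\text{for all }S\in\mathcal C.$$
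Its expected regret is $O(|U\setminus S^*|L/\epsilon)$ if $d=0$, and $O((s+dL)/\epsilon+KL\epsilon)$ if $d\ge1$.

**Theorem 4.** On every $p$-extendible family and every instance, Algorithm 1 satisfies
$$\mathrm{Reg}_T\lesssim H\log T+\min\{pH,\,H_{\rm in}\}+K(N-|S^*|)\log T+1.$$

Since $\Delta_i\le1$ and we may take $p\le K$, this is always $O(KH\log T+1)$. For a matroid whose suboptimal items have gaps at most $1/K$, it is $O(H\log T+1)$. The proofs are in Appendix C.

## 5 Discussion on Tightness

**Corollary 1.** Let $T\ge\max\{N^8,T_0\}$, where $T_0$ is an absolute constant.

(a) Every matroid of rank at least two has $\rho(\mathcal F,T)\asymp\log T$.

(b) Every $p$-extendible family has $\rho(\mathcal F,T)\lesssim p+\log T$. For every $p\ge2$, some $p$-extendible family of rank $p$ on $p+1$ items has $\rho(\mathcal F,T)\gtrsim p+\log T$.

(c) The families of Theorem 2 have $\rho(\mathcal F,T)\gtrsim\sqrt K/\log^2K+\log T$.

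*Proof.* The additive term in Theorem 4 is $O(T^{1/4}\log T)$, which is below $T^{1/3}$ for $T\ge T_0$. The additive terms in Theorems 1–3 are $\Omega(T^{3/8})$, which exceeds $T^{1/3}$. Hence each theorem bounds $\rho$ by its coefficient of $H$. For the lower bound in (b), combine Theorems 1 and 3 when $p\ge K_0$. For smaller $p$, apply Theorem 3 to the cardinality constraint. ∎

Our hard instances depend on $T$, and by Theorem 4 this is necessary for the factor $K$ to appear. The lower bounds therefore concern finite-time guarantees that hold on all instances, such as Yang's upper bound. They complement Yang's lower bound, which is asymptotic for a fixed instance. In particular, Theorem 1 rules out a guarantee $O(H\log T+1)$ for general families whenever $T\ge K^4$ and $\log T=o(K)$.

## 6 Conclusion

When regret is charged only to suboptimal items, the worst-case coefficient is governed by the number of items that one insertion can displace. This number is one for the cardinality constraint and can be of order $K$ in general.

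Three questions remain. For knapsack and TU constraints, the right power of $K$ lies between $1/2$ and $1$, and we have not determined it. We have not optimized the additive term of Theorem 4. Finally, Algorithm 1 enumerates assortments, and we do not know whether an optimization oracle suffices to implement it.

# Appendices

## A Concentration Inequalities

**Lemma A.1 (Lugosi and Mendelson, 2019, Theorem 1).** There is an absolute constant $C_0$ such that, for $\delta\in(0,1)$ and $n\ge C_0\log(2/\delta)$, some estimator $\hat\mu$ has the following property. Given $n$ i.i.d. random vectors with any mean $\mu$ and finite covariance $\Sigma$, with probability at least $1-\delta$,
$$\|\hat\mu-\mu\|_2^2\le C_0\,\frac{\operatorname{tr}\Sigma+\lambda_{\max}(\Sigma)\log(2/\delta)}{n}.$$

We always take $\delta=T^{-3}$, so that $\log(2/\delta)=L$.

**Lemma A.2.** An epoch of $S$ has expected regret $g(S)$. Its purchase counts satisfy $\mathbb EX_i=v_i$ and $\mathbb EX_iX_j=2v_iv_j+v_i\mathbf 1\{i=j\}$ for $i,j\in S$.

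*Proof.* The length of the epoch is geometric with mean $V(S)$, which gives the first claim. Summing over the length gives $\mathbb E\prod_iz_i^{X_i}=(V(S)-\sum_{i\in S}v_iz_i)^{-1}$. Differentiate at $z=\mathbf 1$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 1

Run the algorithm on independent draws $\omega_1,\omega_2,\dots$ as follows. While $S$ is on offer, discard draws outside $S\cup\{0\}$, and report the first other draw as the buyer's choice. The reported choices have the MNL law.

Let $A_j$ be the set on offer when $\omega_j$ is drawn. It is a function of the earlier draws and of the algorithm's randomness. The first $T$ draws complete at most $T$ time steps, so
$$\mathrm{Reg}_T\ge\sum_{j\le T}\mathbb E\big[\mathbf 1\{\omega_j\in A_j\cup\{0\}\}(\theta^*-R(A_j))\big]=\frac1W\sum_{j\le T}\mathbb E\,g(A_j).$$
Take $A=A_J$ for an independent uniform $J\in[T]$. ∎

### B.2 Proof of Lemma 2

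The parameters of the probes sum to $1/2$. So if $S$ omits $z$ and contains $k$ bulk items, then
$$V(S)\left(\tfrac12-R(S)\right)=\tfrac12-\sum_{i\in S}v_i\left(r_i-\tfrac12\right)\ge\frac{h-k}{4h}\ge0.\tag{4}$$
The left side vanishes exactly when $S=[N]\setminus\{z\}$. For $S=\{z\}\cup B$, we have $t(B)\le1/4$ and
$$V(S)=2+t(B),\qquad R(S)=\frac{1+t(B)}{2+t(B)}.\tag{5}$$

*Closed $a$.* By (4) and (5), $S^*=[N]\setminus\{z\}$ is the unique optimum and $\theta^*=1/2$. Every feasible $S\ni z$ has $g(S)=-t(B)/2\ge\epsilon/2$ and $V(S)\le2$. Hence $H=1/\Delta_z\le4/\epsilon$.

*Open $a$.* The optimum is unique and contains $z$, and
$$\theta^*-\tfrac12=\frac{t^*}{4+2t^*}\ge\frac\epsilon5.$$
Every set without $z$ loses at least $\epsilon/5$ in revenue, so each bulk item has gap at least $\epsilon/5$. Every suboptimal set $\{z\}\cup B$ loses
$$\frac{t^*-t(B)}{(2+t^*)(2+t(B))}\ge\frac{m\epsilon}{6h}.$$
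Since $m\le h$, every probe has gap at least $m\epsilon/(6h)$. Therefore $H\le5h/\epsilon+12h/\epsilon$. Moreover, (4) and $\epsilon\le1/h$ show that every $S\not\ni z$ has
$$g(S)\ge\frac{k\epsilon}5+\frac{h-k}{4h}\ge\frac{h\epsilon}5.$$

*Testing.* Let $A$ be given by Lemma 1, and let $\mathbb P_0,\mathbb P_1$ be the joint laws of $(a,A)$ under the two priors. The total variation bound gives $\mathbb P_0(z\in A)+\mathbb P_1(z\notin A)\ge3/4$. Thus
$$\mathbb P_0(z\in A,\ a\text{ closed})+\mathbb P_1(z\notin A,\ a\text{ open})\ge\tfrac12.$$
So either some closed $a$ has $\mathbb P_a(z\in A)\ge1/4$, or some open $a$ has $\mathbb P_a(z\notin A)\ge1/4$. Lemma 1 with $W\le2h$ gives (a) in the first case and (b) in the second. ∎

### B.3 Proof of Lemma 3

Condition on all the data except the signs. The law of this information does not depend on $\sigma$. Let $n_c$ be the number of observations in cell $c$. Let $f_c^\pm$ be the probability mass function of their signs when $\sigma_c=\pm1$, and put
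$$\psi_c=\frac{f_c^+-f_c^-}{f_c^++f_c^-}.$$
Under the uniform prior, the $\psi_c$ are conditionally independent with mean zero. Their conditional second moments are
$$\frac12\sum\frac{(f_c^+-f_c^-)^2}{f_c^++f_c^-}\le\sum\Big(\sqrt{f_c^+}-\sqrt{f_c^-}\Big)^2=2\big(1-(1-\alpha^2)^{n_c/2}\big)\le2n_c\alpha^2,$$
where the sums run over sign sequences.

The likelihood ratio of the $\mu$-mixture to the uniform mixture is
$$\mathbb E_\mu\prod_c(1+\sigma_c\psi_c)=\sum_Q\hat\mu(Q)\prod_{c\in Q}\psi_c.$$
These products are orthogonal. The counts are multinomial, so $\mathbb E\prod_{c\in Q}n_c\le(T\eta)^{|Q|}$. Hence the $\chi^2$-divergence is at most the sum in the statement. The total variation distance is at most $\frac12\sqrt{\chi^2}\le\frac14$. ∎

### B.4 Proof of Theorem 1

Let $m=\lfloor K/3\rfloor$ and $h=K-2m$.

*The family.* Sample $M=\lceil e^{m/32}\rceil$ independent uniform words in $\{\pm1\}^m$, and let $\mu_1$ be their empirical distribution. By Hoeffding's inequality, a uniform word has inner product above $m/2$ with a given word with probability at most $e^{-m/8}$. Also $\mathbb E\hat\mu_1(Q)^2=1/M$ for $Q\ne\emptyset$, so
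$$\mathbb E\sum_{Q\ne\emptyset}\hat\mu_1(Q)^2\,64^{-|Q|}\le\frac{(1+1/64)^m}{M}\le e^{-m/64}.$$
For large $m$ we have $M^2e^{-m/8}+4e^{-m/64}<1$. By a union bound and Markov's inequality, we can fix a code $\mathcal G$ of $M$ words such that
$$\langle\sigma,\sigma'\rangle\le\frac m2\ \text{ for distinct }\sigma,\sigma'\in\mathcal G,\qquad\sum_{Q\ne\emptyset}\hat\mu_1(Q)^2\,64^{-|Q|}\le\frac14.\tag{6}$$
Put $B_\sigma=\{(i,\sigma_i):i\in[m]\}$. Let $\mathcal B$ consist of all subsets of the sets $B_\sigma$ with $\sigma\in\mathcal G$. This family does not depend on $T$.

*The priors.* Set
$$\epsilon^2=\frac{mh}{2^{14}T},\qquad\alpha=16\epsilon,\qquad\beta=3\epsilon,\qquad a=\alpha\sigma.$$
Since $T\ge K^4$, we have $\epsilon\le1/(128K)$, so all parameters are in range. For $\sigma'\in\mathcal G$,
$$t(B_{\sigma'})=-3\epsilon+4\epsilon\langle\sigma,\sigma'\rangle/m.$$
Under $\mu_0$, let $\sigma$ be uniform on $\{\pm1\}^m$. Then $a$ is closed with probability at least $1-Me^{-m/8}\ge7/8$.

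Under $\mu_1$ we have $\sigma\in\mathcal G$ and $t(B_\sigma)=\epsilon$. A proper subset of $B_\sigma$ has $t\le\epsilon-1/(4m)\le0$. A subset of any other $B_{\sigma'}$ has $t\le-\epsilon$ by (6). Since $m\le h$, the vector $a$ is always open.

*Conclusion.* The draws form the experiment of Lemma 3, with the pairs as cells and $\eta=1/(2mW)$. We have
$$2T\eta\alpha^2=\frac{256T\epsilon^2}{mW}\le\frac1{64}.$$
So (6) and Lemma 3 verify the remaining hypothesis of Lemma 2. Substituting $h\asymp K$ and $\epsilon\asymp K/\sqrt T$ into its two alternatives proves the theorem. ∎

### B.5 Proof of Theorem 2

Let $m=\lfloor\sqrt K/2\rfloor$ and $h=K-2m\ge m^2$.

*The knapsack family.* Give each probe size $1$, each bulk item size $m+1$, and the gate size $h(m+1)+m$. Let the budget be $h(m+1)+2m$. This is the gate construction in which $\mathcal B$ contains all probe sets of size at most $m$.

*The TU family.* On incidence vectors, impose $x_z+x_j\le1$ for each bulk item $j$, and $x_z+x_{(i,+)}+x_{(i,-)}\le2$ for each $i$. Here $\mathcal B$ contains the sets with at most one probe from each pair. The matrix has entries in $\{0,1\}$, and every column except that of $z$ has one nonzero entry. Expanding minors along these columns shows that it is TU.

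The rest of the proof applies to both families.

*The priors.* Let $\ell$ be the least multiple of $4$ with $2^\ell\ge8m$. For $\sigma\in\{\pm1\}^{m\times\ell}$, let $Z_i$ be the sum of row $i$. Put
$$\alpha^2=\frac{m\ell h}{2T},\qquad a_i=\frac{\alpha Z_i}{\ell}.$$
Let $\mu_0$ be uniform. Let $\mu_1$ be uniform conditioned on every row having product $-1$. Under $\mu_1$ we have $Z_i\equiv2\pmod4$, so $|Z_i|\ge2$.

For a single row with entries $\sigma_1,\dots,\sigma_\ell$ and sum $Z$, define
$$\kappa=\mathbb E_1|Z|-\mathbb E_0|Z|=-\mathbb E_0\Big[|Z|\prod_k\sigma_k\Big].$$
Condition on $\sigma_3,\dots,\sigma_\ell$, whose sum $Z'$ is even. The conditional mean of $|Z|\sigma_1\sigma_2$ is
$$\tfrac14\big(|Z'+2|-2|Z'|+|Z'-2|\big)=\mathbf 1\{Z'=0\}.$$
When $Z'=0$, the product of the last $\ell-2$ signs is $(-1)^{(\ell-2)/2}=-1$. Using $\binom{2n}{n}4^{-n}\ge1/(2\sqrt n)$, we obtain
$$\kappa=\mathbb P_0(Z'=0)\in\big[(2\ell)^{-1/2},1\big].$$

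Set
$$\beta=\frac\alpha{4\ell}\Big(\mathbb E_0|Z|+\frac\kappa2\Big),\qquad\epsilon=\frac{\alpha\kappa}{16\ell}.$$
For large $K$ and $T\ge K^4$ we have $\alpha\le1/K$. As $|a_i|$, $\beta$ and $\epsilon$ are at most $\alpha$, all parameters are in range.

*Closed and open.* In both families, $t$ is maximized by taking the larger probe of each pair. Thus
$$t^*=-\beta+\frac{\alpha}{4\ell}\bar Z,\qquad\bar Z=\frac1m\sum_i|Z_i|.$$
Under either prior the rows are independent and $\mathbb EZ_i^2=\ell$. Chebyshev's inequality gives, for large $K$,
$$\mathbb P\big(|\bar Z-\mathbb E\bar Z|>\kappa/4\big)\le32\ell^2/m\le1/8.$$
So with probability at least $7/8$ we have $t^*\le-\epsilon$ under $\mu_0$, and likewise $t^*\ge\epsilon$ under $\mu_1$.

Under $\mu_1$, each of the $m$ larger probes exceeds each smaller one by at least $\alpha/(m\ell)$, because $|Z_i|\ge2$. Every other member of $\mathcal B$ therefore trails the maximizer by at least $\alpha/(m\ell)\ge\epsilon/m\ge m\epsilon/h$. Hence $a$ is open whenever $t^*\ge\epsilon$.

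*Indistinguishability.* A draw that lands in pair $i$ can be generated by choosing $k\in[\ell]$ uniformly, and then choosing $+$ with probability $(1+\alpha\sigma_{ik})/2$. Revealing $k$ can only increase the total variation distance. It yields the experiment of Lemma 3 with $\eta=1/(2m\ell W)$, so $2T\eta\alpha^2\le1/2$.

The coefficient $\hat\mu_1(Q)$ is $\pm1$ if $Q$ is a union of rows, and is zero otherwise. The sum in Lemma 3 is thus at most
$$(1+2^{-\ell})^m-1\le e^{1/8}-1<1/4.$$

*Conclusion.* Both alternatives of Lemma 2 give $\mathrm{Reg}_T\gtrsim(T\epsilon^2/h)H+T\epsilon/h$. Finally,
$$\frac{T\epsilon^2}h\ge\frac m{1024\,\ell^2}\gtrsim\frac{\sqrt K}{\log^2K},\qquad\frac{T\epsilon}h=\sqrt{\frac Th\cdot\frac{T\epsilon^2}h}\gtrsim\sqrt{\frac TK}.\qquad∎$$

### B.6 Proof of Theorem 3

We adapt the two-instance example that Agrawal et al. (2019) use for the unconstrained problem. Relabel the items so that $[K]\in\mathcal F$. Let $r_1=1$, let $r_2=\dots=r_K=1/3$, and let all other rewards be zero. Put $v_i=1$ for $i\ge2$. The instances $+$ and $-$ have
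$$v_1=\tfrac12\pm\epsilon,\qquad\epsilon^2=\frac{N\log T}{512T}.$$
From $T\ge N^8$ we get $\epsilon\le T^{-1/4}\le N^{-2}\le1/4$ and $T\epsilon/N\gtrsim T^{7/16}$. In both instances $W\le2N$.

Direct computation gives
$$R_+(\{1\})-\frac13=\frac{2\epsilon}{3(3/2+\epsilon)}\ge\frac\epsilon3,\qquad\frac13-R_-([K])=\frac{2\epsilon}{3(K+1/2-\epsilon)}\in\Big[\frac\epsilon{2K},\frac\epsilon3\Big].$$
In each case the items of the displayed set have rewards above its revenue, and all other items have rewards below it. So the unique optima are $S^*_+=\{1\}$ and $S^*_-=[K]$, and all terms on the right of (1) are nonnegative.

A set that contains a zero-reward item has $g\ge\theta^*\ge1/4$, so such an item has gap at least $1/(8N)$. In instance $+$, a set with $k\ge1$ items other than item 1 has $g\ge k\epsilon/3$ and $V\le3k$. Consequently
$$H_-\le8N^2\le8T^{1/4},\qquad H_+\le9K/\epsilon+8N^2\lesssim K/\epsilon.$$

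Conditioned on not being item 1, a draw has the same law in both instances. Item 1 has probability $x_\pm=(1/2\pm\epsilon)/(N+1/2\pm\epsilon)$. The Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)$ of $T$ draws is therefore at most
$$T\,\frac{(x_+-x_-)^2}{x_-(1-x_-)}\le\frac{16T\epsilon^2}N=\frac{\log T}{32}.$$

Take $A$ from Lemma 1. Let $E$ be the event that an independent uniform element of $\{2,\dots,K\}$ is missing from $A$. If $\mathbb P_+(E)\le1/2$, then in instance $+$,
$$\mathrm{Reg}_T\ge\frac{(K-1)T\epsilon}{12N}\gtrsim H_+\log T+T^{3/8},$$
where we used $T\epsilon/N=\log T/(512\epsilon)$.

Otherwise, the data-processing inequality gives
$$\tfrac12\log\frac1{\mathbb P_-(E)}-\log2\le\frac{\log T}{32},$$
so $\mathbb P_-(E)\ge T^{-1/16}/4$. Then in instance $-$,
$$\mathrm{Reg}_T\ge\frac T{2N}\cdot\frac{(K-1)\epsilon}{2K}\,\mathbb P_-(E)\gtrsim T^{3/8}\gtrsim H_-\log T+T^{3/8}.\qquad∎$$

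## C Proofs for Section 4

### C.1 Proof of Lemma 4

Start from $B=I$ and insert the items of $S^*\setminus I$ one at a time, applying Definition 2 with $A=B\cap S^*$. Each insertion removes at most $p$ items, none of them in $S^*$. The final set $B$ is feasible and contains $S^*$.

If some $i\in B\setminus S^*$ had $r_i>\theta^*$, then $S^*\cup\{i\}$ would be feasible with $g<0$ by (1), which is impossible. So every such item of $I\setminus S^*$ was removed. ∎

### C.2 Proof of Lemma 5

By (3), $S^*\subseteq U$ and $\theta\ge\theta^*$. Lemma 4 gives $|G\setminus S^*|\le pd$, so Step 2 keeps $S^*$.

For every feasible $S$ we have
$$u(S)\le1,\qquad\sum_{i\in S}|\tilde v_i-v_i|\le V(S)/25.\tag{7}$$
The first bound follows from (1) and $g\ge0$, applied to the feasible set $\{i\in S:r_i>\theta\}$. The second follows from (2).

**Case $d=0$.** Every remaining candidate contains all items of $U$ with $r_i>\theta$, so $u(S)=u(U)$. Run $\lceil CL/\epsilon^2\rceil$ epochs of $U$. By Lemma A.2 and (7), $\sum_iw_iX_i$ has mean $u(U)$ and second moment at most $3$. For large $C$, Lemma A.1 estimates this mean within $\epsilon/25$. By (1) and (3), each epoch has expected regret $g(U)\le|U\setminus S^*|\epsilon$.

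**Case $d\ge1$.**

*The design.* For a distribution $\pi$ on $\mathcal C$, put $y_i(\pi)=\sum_{S\ni i}\pi_S/\tilde V(S)$. Given positive weights $c_i$ on a set $J\subseteq G\cup D$, choose $\pi$ to maximize $\sum_{i\in J}c_i\log y_i(\pi)$. Every item of $J$ lies in a candidate, so a maximizer exists and has $y_i>0$ on $J$. The derivative toward the point mass at any candidate is nonpositive. This means that
$$\sum_{i\in S\cap J}\frac{c_i}{y_i(\pi)}\le\tilde V(S)\sum_{i\in J}c_i\qquad(S\in\mathcal C).\tag{8}$$

For $i\in G$ let $b_i=2\tilde v_iw_i+1/s$. By (2), $v_i\le2\tilde v_i+1/K$. As $s\le K$, this gives $b_i\ge\max\{u_i,1/s\}$. Since $G$ is feasible, (2) and (7) give $\sum_{i\in G}\tilde v_iw_i\le27/25$. Hence $b(B)\le4$ for every $B\subseteq G$ with $|B|\le s$.

Let $S_0$ minimize $\tilde V$ over $\mathcal C$. Let $\pi$ be the equal mixture of three distributions:

- the point mass at $S_0$;
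- the design (8) for the weights $b_i$ on $G\setminus S_0$;
- the design (8) for unit weights on $D$.

A design for an empty set of items is arbitrary. Write $y_i=y_i(\pi)$. For every $S\in\mathcal C$,
$$\max_{i\in S_0}\frac1{y_i}\le3\tilde V(S),\qquad\sum_{i\in G\cap(S\triangle S_0)}\frac{b_i}{y_i}\le24\tilde V(S),\qquad\sum_{i\in S\cap D}\frac1{y_i}\le3d\,\tilde V(S).\tag{9}$$
The first inequality uses the minimality of $S_0$, and the third is (8). For the second, note that $G\setminus S_0$ and $G\setminus S$ each have at most $s$ items. The items outside $S_0$ contribute at most $12\tilde V(S)$ by (8). Those inside $S_0$ contribute at most $12\tilde V(S)$ by the first inequality.

*Sampling and regret.* Define
$$\lambda=\sum_S\frac{\pi_S}{\tilde V(S)},\qquad q_S=\frac{\pi_S}{\lambda\tilde V(S)},\qquad\tau=\frac{C(s+dL)}{\epsilon^2},\qquad n=\lceil\lambda\tau+CL\rceil.$$
Run $n$ epochs, drawing their assortments independently from $q$. Item $i$ is offered with probability $x_i=y_i/\lambda$, so $nx_i\ge\tau y_i$.

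Every candidate has $g(S)\le\epsilon V(S)$, and $\sum_Sq_SV(S)\le\min\{2/\lambda,K+1\}$. The expected regret is therefore at most
$$2\epsilon\tau+(CL+1)(K+1)\epsilon,$$
as claimed.

*Estimation.* For $i\in G\cup D$ put $Y_i=w_iX_i/x_i$, where $X_i=0$ if $i$ is not offered. Then $\mathbb EY_i=u_i$. Let $c$ be any real vector supported on $G\cup D$. Given the offered set $S$, Lemma A.2 yields
$$\mathbb E\Big[\Big(\sum_ic_iY_i\Big)^2\,\Big|\,S\Big]=\sum_{i\in S}\frac{c_i^2w_iu_i}{x_i^2}+2\Big(\sum_{i\in S}\frac{c_iu_i}{x_i}\Big)^2\le3\sum_{i\in S}\frac{c_i^2u_i}{x_i^2}.$$
The inequality uses $w_i\le1$, Cauchy–Schwarz and $u(S)\le1$. Averaging over $S$ gives
$$\operatorname{Cov}(Y)\preceq3\operatorname{diag}(u_i/x_i).\tag{10}$$

We now apply Lemma A.1 at most $N+2$ times. Below, $e_i=\hat u_i-u_i$, and each bound holds for all $S\in\mathcal C$ at once.

1. Estimate the mean of $\sum_{i\in G\cap S_0}Y_i$ by $\hat u_0$. By (7), (9) and (10),
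$$\big(\hat u_0-u(G\cap S_0)\big)^2\lesssim\frac L\tau\sum_{i\in G\cap S_0}\frac{u_i}{y_i}\lesssim\frac{L\tilde V(S)}\tau.$$

2. Estimate the mean of the vector $(Y_i\sqrt{x_i/b_i})_{i\in G}$, and rescale to obtain $\hat u_i$ for $i\in G$. Its covariance is at most $3\operatorname{diag}(u_i/b_i)$. This matrix has largest eigenvalue at most $3$ and trace at most $3s\,u(G)\le3s$. Hence $\sum_{i\in G}y_ie_i^2/b_i\lesssim(s+L)/\tau$. By Cauchy–Schwarz and (9),
$$\Big(\sum_{i\in G\cap(S\triangle S_0)}|e_i|\Big)^2\lesssim\frac{(s+L)\tilde V(S)}\tau.$$

3. For each $i\in D$, estimate $\mathbb EY_i$ separately by $\hat u_i$, so that $e_i^2\lesssim Lu_i/(\tau y_i)$. By Cauchy–Schwarz, (7) and (9),
$$\Big(\sum_{i\in S\cap D}|e_i|\Big)^2\lesssim\frac L\tau\,u(S)\sum_{i\in S\cap D}\frac1{y_i}\lesssim\frac{dL\tilde V(S)}\tau.$$

The estimate returned for a candidate $S$ is
$$\hat u(S):=\hat u_0+\sum_{i\in G\cap(S\setminus S_0)}\hat u_i-\sum_{i\in G\cap(S_0\setminus S)}\hat u_i+\sum_{i\in S\cap D}\hat u_i.$$
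With exact means in place of the estimates, this expression equals $u(S)$. Its squared error is therefore
$$O\big((s+dL)\tilde V(S)/\tau\big)=O\big(\epsilon^2V(S)/C\big).$$
As $V(S)\ge1$, the error is at most $\epsilon V(S)/25$ for large $C$. ∎

### C.3 Proof of Theorem 4

*Rough stage.* We have $\operatorname{Var}X_i\le2v_i$. For large $C$, Lemma A.1 gives $|\tilde v_i-v_i|\le\frac1{25}\sqrt{v_i/K}$, which implies (2).

If $S^*=[N]$, this stage offers only $S^*$. Otherwise, (1) gives $g(S)\le1+|S\setminus S^*|$. One epoch of each part then costs at most
$$(1+N-K)+(N-|S^*|)\le3(N-|S^*|)$$
in total. In both cases the stage costs $O(K(N-|S^*|)L)$.

*The invariant.* Condition (3) holds initially. Suppose that it holds at the start of a phase, and that the estimates of that phase succeed. For a candidate $S$, let
$$F=V(S)(R(S)-\theta)=u(S)-\theta-\sum_{i\in S}v_i(\theta-r_i)_+.$$
By (3), $|F|\le\epsilon V(S)$ and $(\theta-r_i)_+\le\epsilon$. By Lemma 5 and (7), the numerator in Step 3 differs from $F$ by at most $2\epsilon V(S)/25$. Hence
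$$|\hat R(S)-R(S)|\le\frac{2\epsilon V(S)/25+\epsilon|\tilde V(S)-V(S)|}{\tilde V(S)}\le\frac\epsilon8.$$

Step 2 keeps $S^*$, so $|\hat\theta-\theta^*|\le\epsilon/8$. Step 4 also keeps $S^*$, because $r_i>\theta^*$ on $S^*$. The new value $\theta'=\hat\theta+\epsilon/8$ is at least $\theta^*$. Every surviving set has $R(S)\ge\hat\theta-3\epsilon/8=\theta'-\epsilon/2$, and its items have $r_i\ge\theta'-\epsilon/2$. This is (3) for the next phase.

*Failures.* Every phase takes at least one time step, so only the first $T$ phases matter. Together with the rough stage, they use Lemma A.1 at most $N+T(N+2)\le3T^2$ times. A first failure thus occurs with probability at most $3/T$. The steps after it add at most $3$ to the expected regret.

*Summation.* Consider a phase preceded by no failure. Let $m_{\rm out}(\epsilon)$ and $m_{\rm in}(\epsilon)$ count the items with $\Delta_i\le\epsilon$ outside and inside $S^*$.

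By (3), every candidate is within $\epsilon$ of optimal. So any item on which a candidate disagrees with $S^*$ has gap at most $\epsilon$. Since $S^*$ is a feasible subset of $U$,
$$d\le|U\setminus S^*|\le m_{\rm out}(\epsilon).$$
When $d\ge1$, Step 2 gives $s\le pd$. Also $G\setminus S\subseteq(U\setminus S^*)\cup(S^*\setminus S)$ for every candidate $S$. Therefore
$$s\le\min\{p\,m_{\rm out}(\epsilon),\ m_{\rm out}(\epsilon)+m_{\rm in}(\epsilon)\}.$$

By Lemma 5, the conditional expected regret of the phase is at most a constant times
$$\frac{L\,m_{\rm out}(\epsilon)+\min\{p\,m_{\rm out}(\epsilon),\,m_{\rm in}(\epsilon)\}}{\epsilon}+KL\epsilon\,\mathbf 1\{S^*\ne[N]\}.$$
Over $\epsilon=1,\frac12,\frac14,\dots$ we have
$$\sum_\epsilon\frac{m_{\rm out}(\epsilon)}\epsilon\le2H,\qquad\sum_\epsilon\frac{m_{\rm in}(\epsilon)}\epsilon\le2H_{\rm in},\qquad\sum_\epsilon\epsilon=2.$$
Adding the rough stage and using $L\lesssim\log T$ completes the proof. ∎
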